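# A Short Proof of the PAC-Bayesian Bounds for Lifelong Learning with Non-i.i.d. Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pentina and Lampert proved two generalization bounds for lifelong learning, one for dependent tasks and one for changing task environments. We derive both from one short argument. The key observation is that the single-task PAC-Bayesian bound in expectation stays true when the regularized empirical error is clipped at 2. Each task then contributes one bounded, observable number, and a single concentration step finishes the proof. The multi-task bounds that form the first stage of the original proofs are no longer needed. The resulting inequalities require no additional assumptions and are slightly tighter than the original ones.

## 1 Introduction

A lifelong learner uses the tasks it has solved to prepare for those it has not yet seen. In Baxter's model [1], and in its PAC-Bayesian analysis [2], the tasks are an i.i.d. sample from a *task environment*. Pentina and Lampert [3] weakened this requirement in two ways, which give the two main results of their paper. Their Theorem 4 allows dependent tasks, and their Theorem 7 allows the environment to change over time.

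Both proofs pass through an unobservable quantity, the average expected error on the observed tasks. One high-probability bound compares it with the empirical error, using a change of measure on a product of hypothesis spaces. Another compares it with the error on a future task, and a union bound joins the two. Later analyses of i.i.d. tasks use the same decomposition [4, 5]. The most economical versions we know are those of Rothfuss et al. [6] and Rezazadeh [7]. They avoid the union bound, but still control exponential moments of both differences over all tasks and have to combine them. Guan and Lu [8] obtain a bound of a different, kl-type, form for dependent tasks.

In this work we apply concentration only once, to the observable quantity

$$\text{empirical error}+\frac{1}{\sqrt m}\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$$

of each task, where $m$ is the sample size. Within a task, only an inequality between expectations is then needed. The obstacle is that this quantity is unbounded for a general learning algorithm. We remove it by showing that clipping at 2 costs nothing (Lemma 1). The resulting proof uses no multi-task bound, no product of hypothesis spaces, no chain rule for the KL divergence and no union bound. It also avoids the comparison with Bernoulli variables used in [3].

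The plan of combining an expectation bound within tasks with concentration across tasks is due to Maurer [9]. Farid and Majumdar [10] gave a PAC-Bayesian version of it for uniformly stable algorithms. Riou et al. [11] use the regularized empirical error as a task-level loss for Gibbs posteriors, for which it is automatically bounded. These works, all on i.i.d. tasks, are the closest to ours. Our contribution is the clipping step, which makes the plan work for arbitrary algorithms and recovers the bounds of [3] with their constants. The treatment of dependence is standard. It combines the convexity argument of Janson [12], brought to PAC-Bayesian theory in [13], with a martingale argument as in [14]. The split into even and odd tasks is taken from [3].

## 2 Preliminaries

All tasks have a common input space $\mathcal X$, output space $\mathcal Y$, hypothesis set $H$ and loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. A task has a data distribution $D$ and is observed through a sample $S=((x_1,y_1),\dots,(x_m,y_m))\sim D^m$. For $h\in H$ let

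$$\mathrm{er}(h)=\mathbf E_{(x,y)\sim D}\,\ell(h(x),y),\qquad \widehat{\mathrm{er}}(h)=\frac1m\sum_{r=1}^m\ell(h(x_r),y_r).$$

For a distribution $Q$ on $H$, we write $\mathrm{er}(Q)$ and $\widehat{\mathrm{er}}(Q)$ for the averages over $h\sim Q$. A subscript $i$ refers to the $i$-th observed task $t_i$, with distribution $D_i$ and sample $S_i$. Logarithms are natural, all maps are assumed jointly measurable, and $\delta\in(0,1)$.

Besides the inequalities of Jensen and Markov, we use two classical facts.

**Change of measure** [15]. For probability distributions $P,Q$ and a bounded function $f$,

$$\mathbf E_Q f\le \mathrm{KL}(Q\|P)+\log\mathbf E_P\,e^{f}.\tag{1}$$

**Hoeffding's lemma** [16]. If $X$ takes values in an interval of length $c$, then for every real $\gamma$,

$$\mathbf E\,e^{\gamma(\mathbf EX-X)}\le e^{\gamma^2c^2/8}.\tag{2}$$

The same holds for conditional expectations.

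The following lemma is all we need to know about learning a single task. Without the minimum it is the usual PAC-Bayesian bound in expectation (see [17]).

**Lemma 1.** *Fix $D$ and a prior $P$ on $H$. Let $S\sim D^m$, let the posterior $Q$ depend on $S$ in any way, and define the clipped score*

$$Z=\min\Big\{2,\ \widehat{\mathrm{er}}(Q)+\frac{\mathrm{KL}(Q\|P)}{\sqrt m}\Big\}\in[0,2].\tag{3}$$

*Then*

$$\mathbf E_S\,Z\ \ge\ \mathbf E_S\,\mathrm{er}(Q)-\frac1{8\sqrt m}.$$

*Proof.* Put

$$G=\frac1{\sqrt m}\log\mathbf E_{h\sim P}\,e^{\sqrt m\,(\mathrm{er}(h)-\widehat{\mathrm{er}}(h))}.$$

By (1), $\mathrm{er}(Q)-G\le\widehat{\mathrm{er}}(Q)+\mathrm{KL}(Q\|P)/\sqrt m$. Since the loss lies in $[0,1]$, we have $G\ge-1$, so also $\mathrm{er}(Q)-G\le2$. Hence $\mathrm{er}(Q)-G\le Z$. Finally, Jensen's inequality and (2), applied with $\gamma=1/\sqrt m$ to each of the $m$ independent examples, give

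$$\mathbf E_S\,G\le\frac1{\sqrt m}\log\mathbf E_{h\sim P}\,\mathbf E_S\,e^{\sqrt m\,(\mathrm{er}(h)-\widehat{\mathrm{er}}(h))}\le\frac1{8\sqrt m}.\qquad\square$$

Although errors never exceed 1, the lemma would be false with clipping at 1.[^1]

## 3 Dependent tasks

In the first setting of [3], all tasks have the same marginal distribution. A fixed algorithm maps a prior $P$ and a sample $S$ to a posterior $Q(P,S)$, and we write $Q_i=Q(P,S_i)$. The learner starts from a fixed hyper-prior $\mathcal P$ over priors and, after seeing $n$ tasks, chooses a hyper-posterior $\mathcal Q$. Let

$$R(P)=\mathbf E_{(t,S_t)}\,\mathrm{er}_t(Q(P,S_t))$$

be the expected error when $P$ is used on a new task $t$ from the environment, with $S_t\sim D_t^m$. The quantities to be compared are

$$\mathrm{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\,R(P),\qquad \widehat{\mathrm{er}}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\,\frac1n\sum_{i=1}^n\widehat{\mathrm{er}}_i(Q_i).$$

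Dependence is measured by covering the tasks with independent subsets.

**Definition 1.** *An exact fractional cover of a finite set $I$ is a family $\{(C_j,w_j)\}_{j=1}^k$, with $C_j\subseteq I$ and $w_j\in[0,1]$, such that $\sum_{j:\,i\in C_j}w_j=1$ for all $i\in I$. Its size is $k$ and its weight is $w=\sum_jw_j$. A cover of $\{1,\dots,n\}$ is proper if, for each $j$, the pairs $(t_i,S_i)$, $i\in C_j$, are independent.*

In [3] the tasks within each $C_j$ are independent, and the samples are drawn independently given the tasks. The covers used there are therefore proper in this sense.[^2]

We state the concentration step with conditional means, so that it also applies in Section 4.

**Lemma 2.** *Let $I$ be a set of $N$ integers with an exact fractional cover of weight $w$, and let $\mathcal P$ be a fixed distribution of a parameter $a$. Let $Z_i(a)\in[0,2]$, $i\in I$, be random variables and $\mu$ a bounded deterministic function such that*

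$$\mathbf E\big[Z_i(a)\ \big|\ Z_l(a):\ l\in C_j,\ l<i\big]\ge\mu(a)\qquad\text{for all }a,\ j\text{ and }i\in C_j.\tag{4}$$

*Then for any fixed $\lambda>0$, with probability at least $1-\delta$, all distributions $\mathcal Q$ satisfy*

$$\mathbf E_{a\sim\mathcal Q}\Big[\mu(a)-\frac1N\sum_{i\in I}Z_i(a)\Big]\le\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(1/\delta)}{\lambda}+\frac{\lambda w}{2N}.\tag{5}$$

*Proof.* Fix $a$, and put $\gamma=\lambda w/N$ and $Y_i=\gamma(\mu(a)-Z_i(a))-\gamma^2/2$. By (4) and (2) with $c=2$, the conditional mean of $e^{Y_i}$ given the earlier variables of $C_j$ is at most 1. Removing the indices of $C_j$ one at a time, largest first, gives $\mathbf E\exp\big(\sum_{i\in C_j}Y_i\big)\le1$. Because the cover is exact,

$$F(a):=\lambda\Big(\mu(a)-\frac1N\sum_{i\in I}Z_i(a)\Big)-\frac{\lambda^2w}{2N}=\frac1w\sum_{i\in I}Y_i=\sum_{j=1}^k\frac{w_j}{w}\sum_{i\in C_j}Y_i.$$

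The weights $w_j/w$ sum to 1, so $\mathbf E\,e^{F(a)}\le1$ by convexity. Averaging over $a\sim\mathcal P$ and applying Markov's inequality, we get $\mathbf E_{a\sim\mathcal P}\,e^{F(a)}\le1/\delta$ with probability at least $1-\delta$. On this event, (1) with $f=F$ gives (5) for every $\mathcal Q$. $\square$

The first main result is now immediate.

**Theorem 1.** *Fix a hyper-prior $\mathcal P$ and a proper exact fractional cover of weight $w$. With probability at least $1-\delta$, all hyper-posteriors $\mathcal Q$ satisfy*

$$\begin{aligned}\mathrm{er}(\mathcal Q)\le\widehat{\mathrm{er}}(\mathcal Q)&+\frac1{n\sqrt m}\sum_{i=1}^n\mathbf E_{P\sim\mathcal Q}\,\mathrm{KL}(Q_i\|P)+\frac1{8\sqrt m}\\&+\sqrt{\frac wn}\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\log\frac1\delta+\frac12\Big).\end{aligned}\tag{6}$$

*Proof.* Let $Z_i(P)$ be the score (3) of task $i$ with prior $P$ and posterior $Q_i$. Averaging Lemma 1 over $t_i$ gives

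$$\mathbf E\,Z_i(P)\ge\mu(P):=R(P)-\frac1{8\sqrt m}.$$

The scores within each $C_j$ are independent, so (4) holds. Apply Lemma 2 with $N=n$ and $\lambda=\sqrt{n/w}$, and bound each $Z_i(P)$ by $\widehat{\mathrm{er}}_i(Q_i)+\mathrm{KL}(Q_i\|P)/\sqrt m$. $\square$

For a cover of size $k$, Theorem 4 of [3] asserts, with the same quantifiers, that

$$\begin{aligned}\mathrm{er}(\mathcal Q)\le\widehat{\mathrm{er}}(\mathcal Q)&+\frac{1+\sqrt{wmn}}{n\sqrt m}\,\mathrm{KL}(\mathcal Q\|\mathcal P)+\frac1{n\sqrt m}\sum_{i=1}^n\mathbf E_{P\sim\mathcal Q}\,\mathrm{KL}(Q_i\|P)\\&+\frac{n+8\log(2/\delta)}{8n\sqrt m}+\frac{\sqrt w\,\big(1+8\log(2/\delta)+8\log k\big)}{8\sqrt n}.\end{aligned}\tag{7}$$

The right-hand side of (7) equals that of (6) plus

$$\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2/\delta)}{n\sqrt m}+\sqrt{\frac wn}\Big(\log(2k)-\frac38\Big).$$

This is positive because $\log2>3/8$. **Thus Theorem 1 implies Theorem 4 of [3] for all values of the parameters.**

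The size of the cover no longer appears in the bound. Moreover, the proof never uses conditional independence of all $n$ samples. Tasks that lie in no common $C_j$ may, for example, share training examples.

## 4 Changing task environments

In the second setting of [3], task $t_i$ is drawn from an environment $T_i$ that may depend on the past. Write $E_i=(T_i,t_i,S_i)$, and let $\mathcal F_i$ be the $\sigma$-algebra generated by $E_1,\dots,E_i$, with $\mathcal F_0$ trivial. Given $\mathcal F_{i-1}$, $T_i$ and $t_i$, the sample $S_i$ has distribution $D_i^m$.

The learner now chooses from a set $\mathcal A$ of *transfer algorithms*. An algorithm $A$ solves task $i$ with the posterior $Q_i=A(S_i,S_{i-1})$. The assumption of [3] is that each $A\in\mathcal A$ has a constant quality $\mathrm{er}(A)$, in the sense that

$$\mathbf E\big[\mathrm{er}_i(Q_i)\mid\mathcal F_{i-2}\big]=\mathrm{er}(A),\qquad i=2,\dots,n+1.\tag{8}$$

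Hyper-priors and hyper-posteriors are distributions on $\mathcal A$, and for $n\ge2$ we set

$$\mathrm{er}(\mathcal Q)=\mathbf E_{A\sim\mathcal Q}\,\mathrm{er}(A),\qquad\widehat{\mathrm{er}}(\mathcal Q)=\mathbf E_{A\sim\mathcal Q}\,\frac1{n-1}\sum_{i=2}^n\widehat{\mathrm{er}}_i(Q_i).$$

Each $Q_i$ is compared with a reference prior $P_i$ determined before $S_i$ is drawn. It may depend on $A$ and on $E_1,\dots,E_{i-1}$. This includes both choices proposed in [3], a fixed prior and the previous posterior.

**Theorem 2.** *Assume (8) and fix a hyper-prior $\mathcal P$. With probability at least $1-\delta$, all hyper-posteriors $\mathcal Q$ satisfy*

$$\begin{aligned}\mathrm{er}(\mathcal Q)\le\widehat{\mathrm{er}}(\mathcal Q)&+\frac1{(n-1)\sqrt m}\sum_{i=2}^n\mathbf E_{A\sim\mathcal Q}\,\mathrm{KL}(Q_i\|P_i)+\frac1{8\sqrt m}\\&+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(1/\delta)+1}{\sqrt{n-1}}.\end{aligned}\tag{9}$$

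*Proof.* Let $Z_i(A)$ be the score (3) of task $i$ with prior $P_i$ and posterior $Q_i$. It is $\mathcal F_i$-measurable. Conditioning on $\mathcal F_{i-1}$, $T_i$ and $t_i$ fixes $D_i$, $P_i$ and $S_{i-1}$, so Lemma 1 applies conditionally. The tower property and (8) then give

$$\mathbf E\big[Z_i(A)\mid\mathcal F_{i-2}\big]\ge\mu(A):=\mathrm{er}(A)-\frac1{8\sqrt m}.$$

Cover $\{2,\dots,n\}$ by its even and its odd elements, each set with weight 1, so that $w=2$. (The odd set is empty if $n=2$, which Lemma 2 allows.) Earlier scores with the same parity as $i$ are $\mathcal F_{i-2}$-measurable, so (4) holds. Apply Lemma 2 with $N=n-1$ and $\lambda=\sqrt{n-1}$, and bound each $Z_i(A)$ by $\widehat{\mathrm{er}}_i(Q_i)+\mathrm{KL}(Q_i\|P_i)/\sqrt m$. $\square$

Theorem 7 of [3] asserts, with the same quantifiers, that

$$\begin{aligned}\mathrm{er}(\mathcal Q)\le\widehat{\mathrm{er}}(\mathcal Q)&+\frac{\sqrt{(n-1)m}+1}{(n-1)\sqrt m}\,\mathrm{KL}(\mathcal Q\|\mathcal P)+\frac1{(n-1)\sqrt m}\sum_{i=2}^n\mathbf E_{A\sim\mathcal Q}\,\mathrm{KL}(Q_i\|P_i)\\&+\frac{(n-1)+8\log(2/\delta)}{8(n-1)\sqrt m}+\frac{1+2\log(2/\delta)}{2\sqrt{n-1}}.\end{aligned}\tag{10}$$

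The right-hand side of (10) equals that of (9) plus

$$\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2/\delta)}{(n-1)\sqrt m}+\frac{\log2-1/2}{\sqrt{n-1}}.$$

This is positive because $\log2>1/2$. **Thus Theorem 2 implies Theorem 7 of [3] for all values of the parameters.**

## 5 Conclusion

We have proved both main theorems of [3] from the same two short lemmas. The first concerns a single task and compares only expectations. The second concerns bounded random variables and involves no hypotheses or samples. The two settings differ only in how the mean condition (4) is checked and in the choice of $\lambda$. Since clipping is undone only in the last step, both bounds also hold with the clipped scores in place of the regularized empirical errors. In that form, one task contributes at most $2/N$ to the average over $N$ tasks, however large its KL divergence is.

[^1]: Take $m=1$ and the 0/1 loss. Let $h_0$ err with probability $1/2$, let $h_1$ always err, and let $P$ be the point mass at $h_0$. Let $Q$ be the point mass at $h_0$ if $h_0$ is correct on the training example, and at $h_1$ otherwise. Then $\mathbf E\,\mathrm{er}(Q)=3/4$, while the score clipped at 1 has mean $1/2<3/4-1/8$.

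[^2]: Independence means mutual independence, which is what the proof in [3] uses, although its dependency graph is defined through pairs. Pairwise independence would not suffice for (7). To see this, let $U$ be uniform on $\mathbb F_2^d$ and consider the $n=2^d-1$ pairwise independent tasks $t_v=\langle U,v\rangle\in\{0,1\}$, $v\ne0$. Let $H$ consist of one hypothesis whose loss on task $t$ is always $t$. Then $\mathrm{er}(\mathcal Q)=1/2$, all KL terms vanish, and $\widehat{\mathrm{er}}(\mathcal Q)=0$ with probability $1/(n+1)$. For large $n$ this contradicts (7) with $w=k=1$ and $\delta=1/(2n+2)$.
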